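\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Ac{\mathcal{A}}
\def\Gc{\mathcal{G}}
\def\Rc{\mathcal{R}}
\def\eps{\varepsilon}
\def\Var{\mathrm{Var}}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Hypothesis}{Hypothesis}[section]
\newtheorem{Remark}{Remark}[section]

\begin{document}

\title{Optimal switching of the volatility: a critical exponential moment and the limits of reflected FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal switching of a scalar diffusion whose volatility depends on the mode. The switching costs are positive constants satisfying the triangle inequality. On a fixed horizon, for bounded, regular and uniformly elliptic coefficients, we show that the value is controlled by an exponential moment of the terminal reward, and we determine the critical exponent $\gamma^*$ up to universal factors. It is positive exactly when two modes have different volatilities at some point at the terminal time. In that case the value cannot be represented, or even bounded from above, by a finite system of obliquely reflected BSDEs of linear growth which sees the reward only through its values at finitely many uncontrolled random variables. For generators growing like $\frac\gamma2|z|^2$, the threshold for an upper bound is $\gamma^*$. Two examples with unbounded terminal time have $\gamma^*=\infty$.
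\end{abstract}

{\bf Key Words.} Optimal switching; Controlled volatility; Oblique reflection; Backward stochastic differential equations; Relative entropy.

\medskip
{\bf AMS Subject Classifications.} 60H10, 93E20

\section{Introduction}
We ask which switching problems are within the reach of finite systems of reflected forward-backward stochastic differential equations (FBSDEs). Let $\Lambda=\{1,\dots,d\}$ and let $\tau$ be a stopping time. Aazizi and Fakhouri \cite{AF} attach to each mode $i\in\Lambda$ the diffusion
\begin{equation}\label{SDE}
dX_i(t)=b(t,X_i(t),i)\,dt+\sigma(t,X_i(t),i)\,dW_t,\qquad X_i(0)=x_0,
\end{equation}
and consider the obliquely reflected system
\begin{equation}\label{RBSDE}
\left\{\begin{array}{l}
\displaystyle Y_i(t)=\xi_i+\int_{t\wedge\tau}^\tau f(s,Y_i(s),Z_i(s),i)\,ds+\int_{t\wedge\tau}^\tau dK_i(s)-\int_{t\wedge\tau}^\tau Z_i(s)\,dW_s,\\[3mm]
\displaystyle Y_i\ge\max_{j\ne i}\{Y_j-C_{i,j}\},\qquad
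\int_0^\tau\Big(Y_i-\max_{j\ne i}\{Y_j-C_{i,j}\}\Big)dK_i=0 .
\end{array}\right.
\end{equation}
There $\xi_i=g(X_i(\tau))$, and the random generator may involve $X_i(s)$. Their last theorem identifies $Y_{i_0}(0)$ with the value of a switching problem whose state equation has a mode-dependent volatility. Without running reward, this value is
\begin{equation}\label{value}
\begin{gathered}
V(g)=\sup_{\alpha\in\Ac}\E\big[g(X^\alpha_\tau)-A^\alpha\big],\\
dX^\alpha_t=b(t,X^\alpha_t,\alpha_t)\,dt+\sigma(t,X^\alpha_t,\alpha_t)\,dW_t,\qquad X_0^\alpha=x_0,
\end{gathered}
\end{equation}
where $\Ac$ is the set of strategies starting from $i_0$ and $A^\alpha$ is the total switching cost.

When the volatility does not depend on the mode, representations by systems of the form \eqref{RBSDE} are due to Hu and Tang \cite{HT} and Hamad\`ene and Zhang \cite{HZ}. When it does, the available representations use other objects: stochastic target problems (Bouchard \cite{B}), constrained BSDEs with jumps (Elie and Kharroubi \cite{EK}, Fuhrman and Morlais \cite{FM}), or an infinite family of reflected equations indexed by the initial condition \cite{EK}. We know of no earlier result which rules out finite systems, or which says how much integrability of $g$ is needed to control $V(g)$.

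A Lipschitz system bounds $Y(0)$ by an $L^2$ norm of $g$. We show that $V(g)$ requires an exponential moment. Call $\gamma>0$ \emph{sufficient} if there is a finite measure $\mu$ on $\R$ such that
\begin{equation}\label{suff}
V(g)\le\frac1\gamma\log\int e^{\gamma g}\,d\mu\qquad\text{for all bounded Lipschitz }g,
\end{equation}
and let $\gamma^*\in[0,\infty]$ be the infimum of the sufficient exponents. To describe $\gamma^*$ when $\tau=1$, put
\[
\psi_1(x)=(x-1)^+,\qquad \psi_2(x)=\min(x^2,1),
\]
\begin{equation}\label{Gamma}
\Gamma_m=\sup_{x\in\R}\ \sup_{j_0,\dots,j_q}\
\frac{\sum_{k=1}^q\psi_m\big(\log\sigma(1,x,j_{k-1})-\log\sigma(1,x,j_k)\big)}{\sum_{k=1}^qC_{j_{k-1},j_k}},\qquad m=1,2.
\end{equation}
The inner supremum is over \emph{loops}, that is, sequences of modes with $q\ge2$, $j_q=j_0$ and $j_k\ne j_{k-1}$. Assume that the coefficients are bounded, regular and uniformly elliptic, and that the costs are positive and satisfy the triangle inequality (see (H1)--(H3) below). Our main result is
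\begin{equation}\label{main}
\max\Big\{\frac{\Gamma_2}{400},\ \Gamma_1-7\Gamma_2\Big\}\ \le\ \gamma^*\ \le\ \Gamma_1+\kappa\Gamma_2 ,
\end{equation}
where $\kappa$ is a universal constant. Thus $\gamma^*$ is comparable to $\Gamma_1+\Gamma_2$, with factors independent of the coefficients, the costs and the number of modes. For two modes with constant volatilities of ratio $\rho>1$, the product $(C_{1,2}+C_{2,1})\gamma^*$ is of order $(\rho-1)^2$ as $\rho\to1$, and equals $\log\rho+O(1)$ as $\rho\to\infty$. We do not determine the exact value of $\gamma^*$.

As a consequence, the identity in \cite[Theorem 5.1]{AF} fails by an arbitrarily large amount for constant unequal volatilities. It cannot be repaired by adding finitely many equations, or by changing the forward processes, the constant costs, the terminal time or the Lipschitz generator.

The results closest to \eqref{main} concern marginal laws of It\^o processes. Fabes and Kenig \cite{FK} showed that a uniformly elliptic volatility can produce a singular law at a fixed time; see also Martini \cite{M}. Our bounds measure how much switching is needed to concentrate the law. In the other direction, Fournier and Printems \cite{FP} obtain densities under H\"older conditions on the volatility. Eldan, Mikulincer and Zhai \cite[Section 2.2]{EMZ} bound the entropy of $\int_0^1s_t\,dW_t$ relative to a Gaussian by a multiple of $\E\int_0^1(s_t-\bar s_t)^2(1-t)^{-1}dt$, for deterministic elliptic $\bar s$. This integral diverges as soon as $s_t$ has a non-deterministic limit at $t=1$, which can happen with a single switch. Lemma \ref{entropy} allows an adapted reference volatility, at the price of its variations. The role of squared oscillations has a precedent for elliptic measure \cite{FKP,KP}. Our proofs also borrow the maximal function argument of Coifman and Rochberg \cite{CR} and the classical device of Riesz products with random phases.

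Section 2 contains the assumptions. The two halves of \eqref{main} are proved in Sections 3 and 4. Section 5 gives the consequences for reflected FBSDEs and treats unbounded terminal times.

\medskip
{\bf Notations.} $W$ is a real Brownian motion with its augmented filtration. A \emph{strategy} is an adapted right-continuous $\Lambda$-valued process $(\alpha_t)_{0\le t<\tau}$ with a.s.\ finitely many jumps. We set $\alpha_{0-}=i_0$ and $A^\alpha=\sum_{0\le t<\tau}C_{\alpha_{t-},\alpha_t}$, and $\Ac$ consists of the strategies with $\E A^\alpha<\infty$. We write $\Gc$ for the set of bounded Lipschitz functions on $\R$, and
\[
\bar Q=\{y\in\R^d:\ y_i\ge y_j-C_{i,j}\text{ for all }i,j\}.
\]
The variable $G$ is standard Gaussian, $\varphi$ is its density, and $P_vh(x)=\E h(x+\sqrt vG)$. In a solution of \eqref{RBSDE}, $Y$ and $K$ are continuous on $[0,\tau]$ and $K$ is nondecreasing. We write $Y\in S^2$ if $\E\sup_t|Y(t)|^2<\infty$. The letter $c$ denotes constants which may change from line to line and never depend on $g$ or $\alpha$.

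\section{Preliminaries}
Let $d\ge2$. The following assumptions are in force, except in Theorem \ref{unbounded}, where only (H3) is kept.

\medskip\noindent
{\bf(H1)} $\tau=1$. The functions $b,\sigma:[0,1]\times\R\times\Lambda\to\R$ are measurable and bounded, and $\inf\sigma>0$.

\medskip\noindent
{\bf(H2)} There is a constant $L$ such that
\[
|b(t,x,i)-b(t,x',i)|\le L|x-x'|,\quad
|\sigma(t,x,i)-\sigma(t',x',i)|\le L\big(|t-t'|^{1/2}+|x-x'|\big).
\]
{\bf(H3)} $C_{i,i}=0$, $C_{i,j}>0$ for $i\ne j$, and $C_{i,l}\le C_{i,j}+C_{j,l}$ for all $i,j,l$.

\medskip
We denote by $\underline C$ and $\overline C$ the smallest and the largest of the costs $C_{i,j}$, $i\ne j$.

\begin{Remark}\rm
The numbers $\Gamma_1,\Gamma_2$ are finite. Both vanish if $\sigma(1,x,i)$ does not depend on $i$, and otherwise $\Gamma_2>0$. By Jensen's inequality every $\gamma>\gamma^*$ is sufficient, since additive constants in \eqref{suff} can be absorbed in the mass of $\mu$. For the same reason, a bounded running reward would not change $\gamma^*$.
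\end{Remark}

Lower bounds on $\gamma^*$ will be used in the following form.

\begin{Lemma}\label{bad}
Let $0<\gamma<\gamma^*$, let $\mu$ be a finite measure on $\R$ and let $\eps>0$. There is $g\in\Gc$, $g\ge0$, such that $\int(e^{\gamma g}-1)\,d\mu\le\eps$ and $V(g)\ge1/\eps$.
\end{Lemma}
\begin{proof}
We may assume $\mu\ne0$. For $n\ge1$, inequality \eqref{suff} fails for the measure $e^{2\gamma n}\mu$. So some $g_1\in\Gc$ satisfies $V(g_1)>2n+\gamma^{-1}\log\int e^{\gamma g_1}d\mu$. Adding a constant to $g_1$ preserves this inequality, and we can arrange that $\int e^{\gamma g_1}d\mu=e^{-\gamma n}$. Then $g=g_1^+$ satisfies $V(g)>n$ and $e^{\gamma g}-1\le e^{\gamma g_1}$. Take $n$ large.
\end{proof}

\section{Upper bound}
For a real function $\ell$ on an interval, set
\[
\Var_m(\ell)=\sup_{t_0<\dots<t_n}\ \sum_{k=1}^n\psi_m(\ell_{t_{k-1}}-\ell_{t_k}),\qquad m=1,2.
\]
Since $\psi_m\ge0$, this also bounds the corresponding sum over any family of non-overlapping intervals. We first estimate the terminal law of an It\^o process in terms of these variations of the log-volatility. We then compare the variations with the switching cost.

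\subsection{A priori estimates}
Let $h$ be a bounded continuous function with $\inf h>0$. For $v>0$ define
\[
F(v,x)=\sup_{R\ge\sqrt v}\frac1{2R}\int_{x-R}^{x+R}h(y)\,dy,\qquad h^*(x)=\sup_{v>0}F(v,x),\qquad w=\sqrt{h^*},
\]
\begin{equation}\label{Phi}
\Phi(v,\cdot)=2P_{v/2}\big[\log P_{v/2}w\big].
\end{equation}
We have $h\le h^*\le\sup h$. Hence $\Phi$ is smooth, and its derivatives are bounded when $v$ stays away from $0$. The variable $v$ will stand for a forecast of the remaining variance. The next two lemmas give the price of a sudden and of a gradual revision of this forecast.

\begin{Lemma}\label{jump}
We have $\Phi(v,\cdot)\ge P_v\log h$, and $|\Phi-\log F|\le\kappa_0$ for a universal constant $\kappa_0$. Moreover,
\begin{equation}\label{jumpeq}
\Phi(v',x)-\Phi(v,x)\le\tfrac12\log^+(v/v')+2\kappa_0,\qquad v,v'>0 .
\end{equation}
\end{Lemma}
\begin{proof}
Jensen's inequality gives
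\[
P_v\log h\le P_v\log h^*\le\Phi(v,\cdot)\le2\log P_vw .
\]
The interval of centre $x$ and radius $R$ lies in the interval of centre $y$ and radius $R+|y-x|$. Therefore $F(v,x)\le(1+|y-x|/\sqrt v)\,h^*(y)$. Taking $y=x+\sqrt vG$, we get
\[
\log F(v,x)\le\E\log(1+|G|)+P_v\log h^*(x)\le1+\Phi(v,x).
\]

For the reverse bound we translate and rescale, so that $x=0$, $v=1$ and $F(1,0)=1$. Let $n\ge1$ and $|y|\le n$. An interval of centre $y$ and radius $R\ge n$ lies in $[-2R,2R]$, so the average of $h$ over it is at most $2$. The smaller intervals of centre $y$ lie in $[-2n,2n]$, where the integral of $h$ is at most $4n$. By the Hardy--Littlewood weak type inequality, the set $\{|y|\le n:h^*(y)>\lambda\}$ has Lebesgue measure at most $12n/\lambda$ for $\lambda\ge2$. Thus
\[
\P(h^*(G)>\lambda)\le\frac{12}\lambda\sum_{n\ge1}n\varphi(n-1),\qquad\lambda\ge2,
\]
and $P_1w(0)=\E\sqrt{h^*(G)}$ is bounded by a universal constant.

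Finally $F(v',x)\le\max(1,\sqrt{v/v'})\,F(v,x)$ by the definition of $F$. This gives \eqref{jumpeq}.
\end{proof}

\begin{Lemma}\label{drift}
For $a>0$ and $s,\beta\in\R$,
\[
-a\Phi_v+\frac{s^2}2\Phi_{xx}+\beta\Phi_x\le\frac{2(s^2-a)^2}{av}+\frac{4\beta^2}a .
\]
\end{Lemma}
\begin{proof}
Put $\Theta=\log P_{v/2}w$ and $D=P_{v/2}[\Theta_x^2]$. We have $\Theta_v=\frac14(\Theta_{xx}+\Theta_x^2)$, whence $\Phi_v=\frac12\Phi_{xx}+\frac12D$. By Gaussian integration by parts,
\[
\Phi_x=2\E\big[\Theta_x(v,x+\sqrt{v/2}\,G)\big],\qquad
\Phi_{xx}=2\sqrt{2/v}\ \E\big[G\,\Theta_x(v,x+\sqrt{v/2}\,G)\big].
\]
So $|\Phi_x|\le2\sqrt D$ and $|\Phi_{xx}|\le2\sqrt{2D/v}$. The left side of the claim equals
\[
\frac{s^2-a}2\Phi_{xx}+\beta\Phi_x-\frac a2D\le\Big(|s^2-a|\sqrt{2/v}+2|\beta|\Big)\sqrt D-\frac a2D,
\]
and it remains to maximize over $D\ge0$.
\end{proof}

We now build the forecast. Let $\ell:[0,\infty)\to\R$ be a bounded right-continuous step function with finitely many jumps in each bounded interval. Define a right-continuous function $y$ as follows. It starts from $y_0=\ell_0$ and solves $y'=(\ell-y)/4$, except that it is \emph{reset} to $y_r=\ell_r$ at each time $r>0$ such that $|\ell_r-y_{r-}|>1$. Let $\Rc$ be the set of reset times.

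Since $|\ell-y|$ does not increase between the jumps of $\ell$, every reset time is a jump time of $\ell$. Thus $y$ is well defined, $|\ell-y|\le1$, and $y_r$ depends only on the restriction of $\ell$ to $[0,r]$. If $r_0$ denotes the last point of $\{0\}\cup\Rc$ in $[0,r]$, then
\begin{equation}\label{average}
y_r=\int_0^\infty\ell_{(r-4\lambda)\vee r_0}\,e^{-\lambda}\,d\lambda .
\end{equation}

\begin{Lemma}\label{track}
We have
\[
\#\Rc\le\Var_2(\ell),\qquad\sum_{r\in\Rc}(y_{r-}-y_r)^+\le\Var_1(\ell)+\Var_2(\ell),
\]
\[
\int_0^\infty(\ell_r-y_r)^2dr\le72\,\Var_2(\ell).
\]
\end{Lemma}
\begin{proof}
Let $r\in\Rc$. By \eqref{average}, $y_{r-}$ is an average of the values taken by $\ell$ from the preceding point of $\{0\}\cup\Rc$ until just before $r$. So there is a time $r'$ in that period such that $\ell_{r'}-\ell_r$ has the same sign as $y_{r-}-y_r$ and at least the same modulus. Then
\[
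\psi_2(\ell_{r'}-\ell_r)=1,\qquad (y_{r-}-y_r)^+\le1+\psi_1(\ell_{r'}-\ell_r).
\]
The intervals $[r',r]$ do not overlap, which proves the first two bounds.

Next put $\Delta(r,\lambda)=\ell_{(r-4\lambda)\vee r_0}-\ell_r$. As $|\ell-y|\le1$ and $|y'|\le1/4$ on $[r_0,r]$, we have $|\Delta|\le2+\lambda$, and so $\Delta^2\le(2+\lambda)^2\psi_2(\Delta)$. For fixed $r$ and $\lambda>0$, the increments $\Delta(r+4k\lambda,\lambda)$, $k\ge0$, are taken over non-overlapping intervals. Summing over $k$ and integrating over $r\in[0,4\lambda)$ gives
\[
\int_0^\infty\psi_2(\Delta(r,\lambda))\,dr\le4\lambda\,\Var_2(\ell).
\]
By \eqref{average} and Jensen's inequality,
\[
\int_0^\infty(\ell_r-y_r)^2dr\le\Var_2(\ell)\int_0^\infty4\lambda(2+\lambda)^2e^{-\lambda}d\lambda=72\,\Var_2(\ell).\qedhere
\]
\end{proof}

These three lemmas lead to the key estimate.

\begin{Lemma}\label{entropy}
Let $dX_t=\beta_tdt+s_tdW_t$, $X_0=x_0$, where $\beta,s$ are progressively measurable, $|\beta|\le L_0$ and $L_0^{-1}\le s\le L_0$. Let $(\ell_t)_{0\le t<1}$ be an adapted right-continuous step process, with finitely many jumps on each $[0,t]$, $t<1$, and with $L_0^{-1}\le e^\ell\le L_0$. Then, for every positive, bounded, continuous and integrable function $h_0$,
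\[
\E\log h_0(X_1)\le\log\int_\R h_0+\E\big[\Var_1(\ell)+\kappa\Var_2(\ell)\big]+c+c\,\E\int_0^1\frac{(s_t-e^{\ell_t})^2}{1-t}\,dt ,
\]
where $\kappa$ is universal and $c$ depends only on $L_0$.
\end{Lemma}
\begin{proof}
Define $\Phi$ from $h=h_0+\delta$, where $\delta>0$. Construct $y$ from $\ell$ in the time scale $r=-\log(1-t)$, and index it again by $t$. The process $y$ is adapted, and $L_0^{-1}\le e^y\le L_0$ by \eqref{average}. Put
\[
z_t=\ell_t-y_t\in[-1,1],\qquad v_t=(1-t)e^{2y_t},\qquad a_t=e^{2y_t}(1-z_t/2).
\]
Between resets, $dv_t=-a_tdt$. Moreover $a_t\ge e^{2y_t}/2$ and
\[
|e^{2\ell_t}-a_t|=e^{2y_t}\,|e^{2z_t}-1+z_t/2|\le7e^{2y_t}|z_t| .
\]
By It\^o's formula and Lemma \ref{drift}, the drift of $\Phi(v_t,X_t)$ is at most
\[
\frac{4(e^{2\ell_t}-a_t)^2+4(s_t^2-e^{2\ell_t})^2}{a_tv_t}+\frac{4\beta_t^2}{a_t}
\le\frac{392\,z_t^2}{1-t}+c\,\frac{(s_t-e^{\ell_t})^2}{1-t}+c .
\]
By \eqref{jumpeq}, its jump at a reset is at most $(y_{t-}-y_t)^++2\kappa_0$. Its stochastic integral has a bounded integrand on $[0,t]$ for each $t<1$. Since $dr=dt/(1-t)$, Lemma \ref{track} yields, with $\kappa=392\cdot72+2\kappa_0+1$,
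\[
\E\Phi(v_t,X_t)\le\Phi(v_0,x_0)+\E\big[\Var_1(\ell)+\kappa\Var_2(\ell)\big]+c+c\,\E\int_0^1\frac{(s_{t'}-e^{\ell_{t'}})^2}{1-t'}\,dt' .
\]
Lemma \ref{jump} gives $\Phi(v_0,x_0)\le\kappa_0+\log(L_0\int h_0+\delta)$. It also gives $\Phi(v_t,X_t)\ge P_{v_t}\log h(X_t)$. As $t\to1$, the last quantity converges boundedly to $\log h(X_1)\ge\log h_0(X_1)$. Let $t\to1$ and then $\delta\to0$.
\end{proof}

\subsection{Comparison with the switching cost}
Fix $\alpha\in\Ac$ and write $X=X^\alpha$. With $t_k=1-2^{-k}$, $k\ge0$, define
\begin{equation}\label{ell}
\ell_t=\log\sigma(1,X_{t_k},\alpha_t),\qquad t_k\le t<t_{k+1}.
\end{equation}

\begin{Lemma}\label{cost}
For each $\eps>0$ there is $c_\eps$, independent of $\alpha$, such that
\[
\E\,\Var_m(\ell)\le(\Gamma_m+\eps)\,\E A^\alpha+c_\eps,\qquad m=1,2.
\]
\end{Lemma}
\begin{proof}
Let $0<\delta<1$, and let $\nu$ be the least $k$ such that $\sum_{j\ge k}|X_{t_{j+1}}-X_{t_j}|\le\delta$. By Markov's inequality $\P(\nu>k)\le c2^{-k/2}/\delta$, so $\E\nu\le c/\delta$. The rest of the argument is pathwise.

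Cut $[0,1)$ into the intervals $I_k=[t_k,t_{k+1})$, $k<\nu$, and $I_\nu=[t_\nu,1)$. Put $\hat\ell_t=\log\sigma(1,X_{t_k},\alpha_t)$ for $t\in I_k$, $k\le\nu$. Consider times $r_0<\dots<r_n$ in one interval $I_k$. Unless they all coincide, the modes $\alpha_{r_0},\dots,\alpha_{r_n},\alpha_{r_0}$ form a loop once consecutive repetitions are deleted. Hence
\[
\sum_{j=1}^n\psi_m(\hat\ell_{r_{j-1}}-\hat\ell_{r_j})\le\Gamma_m\Big(\sum_{j=1}^nC_{\alpha_{r_{j-1}},\alpha_{r_j}}+\overline C\Big).
\]
By the triangle inequality, the last sum is at most the cost paid during $I_k$. In an arbitrary subdivision of $[0,1)$, at most $\nu$ increments join two different intervals $I_k$, and each contributes at most $c$. Thus $\Var_m(\hat\ell)\le\Gamma_mA^\alpha+c(\nu+1)$.

The step function $\ell-\hat\ell$ vanishes before $t_{\nu+1}$, and its modulus is at most $c\delta$ by (H1) and (H2). There are at most $A^\alpha/\underline C$ switching times, and at each of them it jumps by at most $c\delta$. Its other jumps occur at times $t_{j+1}$, $j\ge\nu$, and have size at most $c|X_{t_{j+1}}-X_{t_j}|$. So its total variation is at most $c\delta(1+A^\alpha)$. As $\psi_m$ is $2$-Lipschitz,
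\[
\Var_m(\ell)\le(\Gamma_m+c\delta)A^\alpha+c(\nu+1),
\]
with $c$ independent of $\delta$. Choose $\delta$ small and take expectations.
\end{proof}

\begin{Theorem}\label{upper}
Assume (H1)--(H3). For every $\gamma>\Gamma_1+\kappa\Gamma_2$ there is a constant $c_\gamma$ such that
\[
V(g)\le\frac1\gamma\log\E e^{\gamma g(G)}+c_\gamma\qquad\text{for all }g\in\Gc .
\]
In particular $\gamma^*\le\Gamma_1+\kappa\Gamma_2$.
\end{Theorem}
\begin{proof}
Apply Lemma \ref{entropy} to $X=X^\alpha$, the process \eqref{ell} and $h_0=e^{\gamma g}\varphi$. By (H1) and (H2), we have $\E X_1^2\le c$ and $\E(\sigma(t,X_t,\alpha_t)-e^{\ell_t})^2\le c(1-t)$. Using Lemma \ref{cost} with $\eps$ small enough, we obtain
\[
\gamma\,\E g(X^\alpha_1)\le\log\E e^{\gamma g(G)}+\gamma\,\E A^\alpha+c .
\]
Divide by $\gamma$, subtract $\E A^\alpha$ and take the supremum over $\alpha$.
\end{proof}

\begin{Remark}\rm
By the variational formula for relative entropy, the last display says that the entropy of $X^\alpha_1$ relative to $G$ is at most $\gamma\,\E A^\alpha+c$. One may thus think of $\gamma^*$ as the largest amount of entropy that a unit of switching cost can buy.
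\end{Remark}

\section{Lower bound}
We first measure how much one well-timed switch can concentrate a uniform law on the circle $\R/\Z$. Put
\[
\psi_0=\max\{\psi_2/400,\ \psi_1-7\psi_2\}.
\]

\begin{Lemma}\label{one}
Let $s,s'>0$ and $x=\log(s/s')$. Let $B$ be a Brownian motion and $U$ an independent uniform variable on $\R/\Z$. There exist $T>0$, a stopping time $\theta=\theta(U,B)\le T$ of the filtration generated by $U$ and $B$, and a positive Lipschitz function $p$ on $\R/\Z$ with $\int_0^1p\le1$, such that
\[
\E\log p(\Xi)\ge\psi_0(x),\qquad\text{where }\ \Xi=U+sB_\theta+s'(B_T-B_\theta).
\]
\end{Lemma}
\begin{proof}
We give two constructions and keep the better one.

\medskip\noindent{\bf Step 1.} The bound $\psi_2(x)/400$.

Choose $T$ with $2\pi^2\min(s,s')^2T=1$. Choose $\theta\in\{0,T\}$ so that the smaller volatility is used on all of $[0,T]$ if $\cos2\pi U>0$, and the larger one otherwise. Put $\rho=e^{|x|}$. Since $\E(\cos2\pi U)^\pm=1/\pi$ and $\rho^2\ge1+2|x|$,
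\[
m:=\E\cos2\pi\Xi=\frac{e^{-1}-e^{-\rho^2}}\pi\ge\frac{1-e^{-2|x|}}{\pi e}\ge\frac{\min(|x|,1)}{10}.
\]
Take $p(u)=1+\frac m2\cos2\pi u$. The inequality $\log(1+y)\ge y-y^2$, valid for $|y|\le\frac12$, gives $\E\log p(\Xi)\ge m^2/4\ge\psi_2(x)/400$.

\medskip\noindent{\bf Step 2.} The bound $\psi_1(x)-7\psi_2(x)$.

This quantity is nonpositive for $x\le1$, and equals $x-8$ for $x>1$. Let $x>1$ and $\rho=e^x$. By Brownian scaling we may assume $s=1$ and $s'=1/\rho$, and we take $T=1$.

Let $I_j=[1-4^{-j},1-4^{-j-1})$ for $j\ge0$. Define $\theta$ as the first time $t$ at which $U+B_t\in2^{-j}\Z$, where $j$ is the index with $t\in I_j$. Let $J$ be the index with $\theta\in I_J$. The lattice $2^{-j}\Z$ is met during $I_j$ whenever the increment of $B$ over $I_j$ exceeds $2^{-j}$ in modulus. The latter events are independent and have probability $\P(|G|>2/\sqrt3)>1/5$. Hence $\theta<1$ a.s.\ and $\E J\le4$.

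Write $\|u\|$ for the distance from $u$ to $\Z$, and set
\[
p_0(u)=\frac{\rho}{2(1+\rho\|u\|)^2},\qquad p(u)=\frac34\sum_{j\ge0}4^{-j}p_0(2^ju).
\]
The function $p$ is positive and Lipschitz, and $\int_0^1p=\int_0^1p_0\le1$. We have $\rho\|2^J\Xi\|\le2^J|B_1-B_\theta|$. The right side has mean at most $1$, because $1-\theta\le4^{-J}$. Keeping only the term $j=J$ in $p$ and using Jensen's inequality, we get
\[
\E\log p(\Xi)\ge\log\tfrac34-4\log4+\log\tfrac\rho2-2\log2>x-8 .\qedhere
\]
\end{proof}

We now repeat this operation on many separated scales. Random phases make the gains add up, and they also allow the measure in \eqref{suff} to be arbitrary.

\begin{Theorem}\label{lower}
Assume (H1)--(H3). Then $\gamma^*\ge\max\{\Gamma_2/400,\ \Gamma_1-7\Gamma_2\}$.
\end{Theorem}
\begin{proof}
Let $\gamma$ be sufficient, with measure $\mu$. Fix $x^*\in\R$ and a loop $j_0,\dots,j_q$, and extend $(j_k)$ periodically. Put $s_k=\sigma(1,x^*,j_k)$ and
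\[
\Psi=\sum_{k=1}^q\psi_0\Big(\log\frac{s_{k-1}}{s_k}\Big),\qquad C_{\rm loop}=\sum_{k=1}^qC_{j_{k-1},j_k}.
\]
By \eqref{Gamma} and the definition of $\psi_0$, it is enough to prove that $\gamma C_{\rm loop}\ge\Psi$.

Let $(T_k,\theta_k,p_k)$ be given by Lemma \ref{one} for the pair $(s_{k-1},s_k)$, and chosen periodically in $k$. Let $0<\eta<1/2$ and $n\ge1$. The constants $c$ below do not depend on $k$, $n$ or $\eta$.

\medskip\noindent{\bf Step 1.} The strategy and the reward.

For $k\ge1$ set
\[
t_k=1-\eta^{2k},\qquad\lambda_k=\sqrt{T_k}\,\eta^{-k},\qquad
B^k_r=\lambda_k\big(W_{t_k+r/\lambda_k^2}-W_{t_k}\big),\quad0\le r\le T_k .
\]
Note that $t_k+T_k/\lambda_k^2=1$. Given $\phi=(\phi_1,\dots,\phi_{nq})\in(\R/\Z)^{nq}$, we define a strategy $\alpha=\alpha^\phi$ with state process $X$.

It moves to the mode $j_0$ at time $0$ and stays there until $t_1$. The event $H=\{|X_{t_1}-x^*|\le\eta\}$ depends on neither $n$ nor $\phi$. It has positive probability, since a uniformly elliptic diffusion with bounded coefficients charges every open interval at each positive time \cite{SV}. Outside $H$ there is no further switch. On $H$, for $k=1,\dots,nq$ in turn, put
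\[
U_k=\lambda_kX_{t_k}+\phi_k\pmod 1,\qquad\vartheta_k=t_k+\theta_k(U_k,B^k)/\lambda_k^2,
\]
and switch from $j_{k-1}$ to $j_k$ at the stopping time $\vartheta_k\wedge t_{k+1}$. Simultaneous switches are merged. By (H3),
\begin{equation}\label{Abound}
A^\alpha\le\overline C+nC_{\rm loop}\mathbf 1_H .
\end{equation}
The reward is
\[
g_\phi=\frac1\gamma\log(1+\Pi_\phi),\qquad\Pi_\phi(x)=\prod_{k=1}^{nq}p_k(\lambda_kx+\phi_k).
\]
It is nonnegative and belongs to $\Gc$.

\medskip\noindent{\bf Step 2.} The gain from each switch.

From now on the $\phi_k$ are independent, uniform and independent of $W$, and expectations include them. The variable $X_{t_k}$ is a function of $W$ and $\phi_1,\dots,\phi_{k-1}$. So $U_k$ is uniform and independent of $W$. Also $B^k$ is independent of $H$. Conditionally on $H$, the pair $(U_k,B^k)$ therefore has the law required in Lemma \ref{one}. Let $\Xi_k$ be the corresponding variable.

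Put $\hat s_t=s_{k-1}$ for $t<\vartheta_k$ and $\hat s_t=s_k$ for $t\ge\vartheta_k$. On $H$ we have $\lambda_kX_1+\phi_k=\Xi_k+R_k$ modulo $1$, where
\[
R_k=\lambda_k\int_{t_k}^1b(t,X_t,\alpha_t)\,dt+\lambda_k\int_{t_k}^1\big(\sigma(t,X_t,\alpha_t)-\hat s_t\big)\,dW_t .
\]
For $t\in[t_k,t_{k+1})$ we have $\hat s_t=\sigma(1,x^*,\alpha_t)$ on $H$. Moreover $1-t\le\eta^2$ and $\E[|X_t-x^*|^2\mid H]\le c\eta^2$. By (H2), the second integrand has conditional mean square at most $c\eta^2$ on this interval. On $[t_{k+1},1]$ it is bounded. Hence
\[
\E[R_k^2\mid H]\le c\lambda_k^2\big(\eta^{4k}+\eta^2\eta^{2k}+\eta^{2k+2}\big)\le c\eta^2 .
\]
The finitely many functions $\log p_k$ are Lipschitz. Summing the bounds of Lemma \ref{one} over $k$, we obtain
\begin{equation}\label{gain}
\E\big[\log\Pi_\phi(X_1)\mid H\big]\ge n(\Psi-c\eta).
\end{equation}

\medskip\noindent{\bf Step 3.} Conclusion.

For each $x$, the independence of the phases gives $\E\,\Pi_\phi(x)\le1$. Apply \eqref{suff} to $g_\phi$ for each fixed $\phi$, and then average over $\phi$. By Jensen's inequality,
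\[
\gamma\,\E\big[g_\phi(X_1)-A^{\alpha}\big]\le\E\log\int(1+\Pi_\phi)\,d\mu\le\log\big(2\mu(\R)\big).
\]
Since $\gamma g_\phi(X_1)\ge\mathbf 1_H\log\Pi_\phi(X_1)$, inequalities \eqref{Abound} and \eqref{gain} give
\[
n\,\P(H)\big(\Psi-c\eta-\gamma C_{\rm loop}\big)\le\log\big(2\mu(\R)\big)+\gamma\overline C .
\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

Theorems \ref{upper} and \ref{lower} prove \eqref{main}. In particular, $\gamma^*>0$ if and only if
\begin{equation}\label{differ}
\sigma(1,x,i)\ne\sigma(1,x,j)\quad\text{for some }x\in\R\text{ and }i,j\in\Lambda .
\end{equation}

\section{Application to reflected FBSDEs and to unbounded stopping times}
We now consider any system of the form \eqref{RBSDE} that one might propose for computing $V$. Its data need not be those of the switching problem. It may have any finite number $d'$ of equations, any positive constant costs $C'_{i,j}$, a Brownian motion $W'$ of any dimension with its augmented filtration, and any stopping time $\tau'\le\infty$.

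\begin{Hypothesis}\label{hyp}
These data and the generator $f$ do not depend on $g$. There are real random variables $\chi_1,\dots,\chi_N$, not depending on $g$, such that $\xi_i\le\max_lg(\chi_l)$ for all $i$. For a deterministic nonnegative $u\in L^1(\R^+)\cap L^2(\R^+)$, one of the following holds.
\begin{itemize}
\item[(L)] $f(t,y,z,i)\le\bar f_t+u(t)(|y|+|z|)$, where $\bar f\ge0$ is progressively measurable and $\E(\int_0^{\tau'}\bar f_t\,dt)^2<\infty$. Solutions are taken with $Y\in S^2$.
\item[(Q)] $f(t,y,z,i)\le u(t)+\frac\gamma2|z|^2$ for some $0<\gamma<\gamma^*$. Solutions are taken with $Y$ bounded.
\end{itemize}
\end{Hypothesis}

\begin{Theorem}\label{norep}
Assume (H1)--(H3) and \eqref{differ}.
\begin{enumerate}
\item[(i)] Under Hypothesis \ref{hyp}, there are a constant $c$ and nonnegative rewards $g_n\in\Gc$ such that $V(g_n)\ge n$, while every solution associated with $g_n$ satisfies $\max_iY_i(0)\le c$.
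\item[(ii)] The threshold in (Q) is sharp. For each $\gamma>\gamma^*$ there are a constant $c$ and a random variable $\chi$ such that, for every $g\in\Gc$, the bounded solution of the scalar BSDE on $[0,1]$ with generator $c+\frac\gamma2|z|^2$ and terminal value $g(\chi)$ satisfies $Y(0)\ge V(g)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) Let $g\in\Gc$ be nonnegative, and let $\mu$ be the sum of the laws of the $\chi_l$. Put $\bar Y=\max_iY_i$. Let $\iota_t$ be the least index attaining this maximum, and $\bar Z_t=Z_{\iota_t}(t)$. Since the costs are positive, $dK_i$ does not charge $\{\iota=i\}$. Applying Tanaka's formula $d'-1$ times, we get
\begin{equation}\label{max}
d\bar Y_t=-f(t,\bar Y_t,\bar Z_t,\iota_t)\,dt+\bar Z_t\,dW'_t+d\bar L_t
\end{equation}
on $[0,\tau']$, where $\bar L$ is a nondecreasing process.

In case (Q), $\exp(\gamma\bar Y_t+\gamma\int_0^tu)$ is a bounded local submartingale. Therefore $e^{\gamma\bar Y_0}\le c\int e^{\gamma g}d\mu$.

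In case (L), define $\mathcal E$ by $\mathcal E_0=1$ and
\[
d\mathcal E_t=\mathcal E_t\,u(t)\Big(\mathrm{sgn}(\bar Y_t)\,dt+\mathbf 1_{\{\bar Z_t\ne0\}}\frac{\bar Z_t}{|\bar Z_t|}\,dW'_t\Big).
\]
Doob's inequality gives $\E\sup_t\mathcal E_t^2\le4\exp(2\int u+\int u^2)$. By \eqref{max}, the process $\mathcal E_t\bar Y_t+\int_0^t\mathcal E_s\bar f_s\,ds$ is a local submartingale, and its modulus has an integrable supremum. By the Cauchy--Schwarz inequality, $\bar Y_0\le c(1+\|g\|_{L^2(\mu)})$. In this case we fix any $\gamma\in(0,\gamma^*)$, which is possible by \eqref{differ}.

In both cases $\bar Y_0$ is bounded from above, uniformly over the rewards $g\ge0$ with $\int(e^{\gamma g}-1)d\mu\le1$. Lemma \ref{bad} with $\eps=1/n$ provides $g_n$.

(ii) Let $\mu$ satisfy \eqref{suff}. Take $c=\gamma^{-1}\log\mu(\R)$, and let $\chi$ be a function of $W_1$ with law $\mu/\mu(\R)$. For the bounded solution, $e^{\gamma(Y(t)+ct)}$ is a martingale. Hence $Y(0)=\gamma^{-1}\log\int e^{\gamma g}d\mu\ge V(g)$.
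\end{proof}

For the particular system of \cite{AF}, one must also require that $(g(X_i(\tau)))_{i\in\Lambda}\in\bar Q$. This is a strong restriction on $g$, but it does not restore the representation.

\begin{Theorem}\label{counter}
Assume (H3). Let $\tau=1$, $x_0=0$, $b=0$, $f=0$ and $\sigma(t,x,i)=\sigma_i$, where the positive constants $\sigma_i$ are not all equal. For every $\eps>0$ there is a nonnegative $g\in\Gc$ with the following properties. The vector $\xi=(g(X_i(1)))_{i\in\Lambda}$ takes its values in $\bar Q$, the system \eqref{SDE}--\eqref{RBSDE} has a solution with $Y\in S^2$, and every such solution satisfies
\[
\max_iY_i(0)\le\eps,\qquad\text{whereas}\qquad V(g)\ge1/\eps .
\]
\end{Theorem}
\begin{proof}
Here $X_i(1)=\sigma_iW_1$. For $k\in\Z^d$ write $\sigma^k=\prod_i\sigma_i^{k_i}$ and $|k|=\sum_i|k_i|$. Fix $0<\gamma<\gamma^*$ and consider the finite measure
\[
\mu=\sum_{i\in\Lambda}\sum_{k\in\Z^d}e^{-\gamma\underline C|k|/2}\ \mathrm{Law}(\sigma^k\sigma_iW_1).
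\]
By Lemma \ref{bad}, there is a nonnegative $g_0\in\Gc$ with $\int(e^{\gamma g_0}-1)d\mu\le\gamma\eps$ and $V(g_0)\ge1/\eps$. Define
\[
g(x)=\max_{k\in\Z^d}\Big(g_0(\sigma^kx)-\underline C\,|k|/2\Big)^+ .
\]
Only finitely many $k$ contribute, so $g\in\Gc$. Since $g\ge g_0$, we have $V(g)\ge1/\eps$.

Shifting $k$ by a unit vector shows that $|g(\sigma_ix)-g(x)|\le\underline C/2$. Hence $|\xi_i-\xi_j|\le\underline C$, and $\xi\in\bar Q$. As $\bar Q$ is convex, the martingale with terminal value $\xi$ gives a solution with $K=0$.

For $a,a'\ge0$ we have $(a-a')^+\le e^{-a'}(e^a-1)$. Therefore
\[
\gamma g(x)\le\sum_ke^{-\gamma\underline C|k|/2}\big(e^{\gamma g_0(\sigma^kx)}-1\big),
\]
and so $\sum_i\E\xi_i\le\eps$. For any solution with $Y\in S^2$, \eqref{max} shows that $\max_iY_i$ is a submartingale. Thus $\max_iY_i(0)\le\E\max_i\xi_i\le\eps$.
\end{proof}

\begin{Remark}\rm
With zero running reward, these data meet the two hypotheses listed in the statement of \cite[Theorem 5.1]{AF}, and the costs may be chosen to satisfy the strict triangle inequality. That theorem therefore does not hold for mode-dependent volatilities. The step which fails is the identification of $X^\alpha$, after a switch, with the diffusion \eqref{SDE} of the new mode. The results of \cite{HT}, where the volatility is common to all modes, are not affected.
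\end{Remark}

Finally, the upper bound in \eqref{main} does not extend to the unbounded terminal times of \cite{AF}. In the two examples below, a single switch defeats every integrability condition.

\begin{Theorem}\label{unbounded}
Assume (H3). Let $d=2$, $i_0=1$, $x_0=0$ and $b=0$, and consider either of the following cases:
\begin{enumerate}
\item[(a)] $\tau=\infty$, $\sigma(t,x,1)=e^{-t}$ and $\sigma(t,x,2)=e^{-2t}$;
\item[(b)] $\tau=\inf\{t:|W_t|=1\}$ and $\sigma(t,x,i)=\sigma_i>0$, with $\sigma_1\ne\sigma_2$.
\end{enumerate}
For every finite measure $\mu$ and all $N,\eps>0$, there is $g\in\Gc$ such that
\[
0\le g\le N,\qquad\mu(g>0)\le\eps,\qquad V(g)\ge N/2-C_{1,2}.
\]
In particular $\gamma^*=\infty$.
\end{Theorem}
\begin{proof}
It suffices to find a closed set $\Sigma$ with $\mu(\Sigma)<\eps$, and a strategy with at most one switch such that $\P(X^\alpha_\tau\in\Sigma)\ge1/2$. Indeed, $g=N(1-n\,\mathrm{dist}(\cdot,\Sigma))^+$ then works for large $n$. Taking $\eps=e^{-\gamma N}$ and $N\to\infty$ shows that \eqref{suff} fails for every $\gamma$ and $\mu$.

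(a) Choose $\delta\in(0,1/2)$ with $2\delta\mu(\R)<\eps$. For $t>0$ put $r=e^{-3t/2}$. By averaging over $\phi\in[0,r]$, we find $\phi$ such that the closed $\delta r$-neighbourhood $\Sigma$ of the lattice $\phi+r\Z$ satisfies $\mu(\Sigma)\le2\delta\mu(\R)$. Switch to mode $2$ at the first time in $[t,t+1]$, if any, at which the state lies on this lattice.

The increment of $X_1(\cdot)$ over $[t,t+1]$ is Gaussian with standard deviation of order $e^{-t}$, and $re^t\to0$. So the switch takes place with probability tending to $1$ as $t\to\infty$. The displacement after the switch has mean square at most $e^{-4t}=o(r^2)$. Hence $\P(X^\alpha_\infty\in\Sigma)\to1$.

(b) Let $a\in(0,1)$, and switch when $W$ reaches $a$, if this happens before $\tau$. On the event $\{W_\tau=1\}$, which has probability $1/2$, we have $X^\alpha_\tau=\sigma_1a+\sigma_2(1-a)$. Choose $a$ so that this point is not an atom of $\mu$, and let $\Sigma$ consist of this point.
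\end{proof}

\end{document}
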